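# Synthesis and Refinement of Dempster–Shafer Trees Are ∃ℝ-Complete for Every Fixed Positive Percentage of Cases

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Valtorta and Loveland proved that it is NP-hard to set or refine the masses of a very simple Dempster–Shafer tree so that it agrees exactly with given cases, and they asked whether synthesis is in NP. Both problems are shown here to be complete for the existential theory of the reals (∃ℝ), so that neither is in NP unless NP = ∃ℝ. The main theorem, which builds on Stade's recent PCP theorem for ∃ℝ, is considerably stronger. For every fixed $\varepsilon>0$, it is ∃ℝ-hard to distinguish instances in which a small change to the estimated masses satisfies all cases from instances in which no masses satisfy more than a fraction $\varepsilon$ of them. This holds with three nonzero inputs per case; with two, one can decide in polynomial time whether all cases can be satisfied. If the number of nonzero inputs is unrestricted, it is ∃ℝ-hard under randomized reductions to distinguish "all $M$ cases" from "at most $M^{\varepsilon}$ cases."

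KEYWORDS: ***knowledge base refinement, belief nets, Dempster–Shafer theory, existential theory of the reals, hardness of approximation, probabilistically checkable proofs***

## 1. INTRODUCTION

The structure of a belief network usually comes from an expert, and its numerical parameters are then fitted to test cases. Valtorta and Loveland [1] showed that the second step is NP-hard for a Dempster–Shafer tree in which several pieces of evidence bear on a single conclusion. This is so whether the parameters are set from scratch (synthesis) or adjusted from good estimates (refinement).

Two hopes survive their results. The first is that synthesis lies in NP, so that it could be handed to a propositional solver. They raise this question [1, Section 3] and leave it open, because the correct masses may have no short representation. The second hope is that a useful share of the cases can be fitted whenever all of them are consistent. Their result on percentages [1, Theorem 6] is argued by repeating one case many times. It does not separate data that can be fitted perfectly from data that can hardly be fitted at all.

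We show that both hopes fail, under the usual assumptions. The relevant class is ∃ℝ, which consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP and is widely believed to be larger (Schaefer et al. [2]). Our main result, Theorem 3, is that telling full agreement from agreement on an arbitrarily small fixed fraction of the cases is ∃ℝ-hard, even when each case involves three masses. As in [1], agreement with a case means exact agreement.

This also goes beyond the gaps known to us for other systems of real equations. Stade [3] proved that it is ∃ℝ-hard to tell satisfiable systems of three-variable equations from systems in which at most a fraction $1-\gamma$ can be satisfied, for some small $\gamma>0$. Dorfer et al. [4] transferred such gaps to geometric problems. We start from Stade's theorem and lower $1-\gamma$ to any positive constant, while each constraint remains a single equation in three variables.

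Section 2 defines the problems. Section 3 proves ∃ℝ-completeness and shows that it first arises with three masses per case. Section 4 contains the main theorem. Section 5 obtains an essentially optimal gap for cases that involve many masses. Section 6 discusses related work, and Section 7 assesses the results and their limits. Only Section 4 depends on the preprint [3].

## 2. FORMALIZING SYNTHESIS OVER THE REALS

We use the DS-tree of [1, Figure 1]. It has leaves $c_1,\dots,c_n$ and a root $d$. The relation $c_i\Rightarrow d$ carries a real mass $s_i\in[0,1]$. If the evidence gives mass $a_i$ to $c_i$, Dempster's rule yields

$$\mathrm{Bel}(d)=1-\prod_{i=1}^n(1-a_is_i).\tag{1}$$

A *case* consists of rational inputs $a_1,\dots,a_n\in[0,1]$ and a rational output $b\in[0,1]$. An assignment of masses *satisfies* it if (1) equals $b$. The *width* of a case is its number of nonzero inputs. The cases of an instance are distinct.

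PROBLEM NAME Mass Synthesis (MS).

PROBLEM INSTANCE A DS-tree as above; a set of cases.

QUESTION Does some assignment of masses satisfy every case?

In *Mass Refinement* (MR), the instance also contains an estimate for each mass, and masses must stay within a constant $e>0$ of their estimates. *Noisy Mass Refinement* (NMR) is MR with the weaker demand that at least $k\%$ of the cases be satisfied.

All three problems are in ∃ℝ. For MS and MR this is immediate from (1). For NMR, write each case as a polynomial set equal to zero, multiply it by a new variable $z_j$ with $z_j^2=z_j$, and bound $\sum z_j$ from below.

Our reductions start from ETR-INV. An instance is a list of constraints of the forms $x=1$, $xy=1$, and $x+y=z$, on variables that range over $[1/2,2]$.

FACT 1 (Abrahamsen et al. [5]) *Satisfiability of ETR-INV instances is ∃ℝ-complete.*

The range of $x$ can be expressed by an equation with a *companion* variable $\bar x$:

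$$(x-\tfrac12)(2-x)=(\bar x-1)^2.\tag{2}$$

A real $\bar x$ exists exactly when $x\in[1/2,2]$, and it can then be chosen in $[1/2,2]$ as well.

We now describe how masses store numbers. Fix $e$. In the hardness proofs we may decrease $e$, so assume that it is rational and at most 1. A *register* with rational *bounds* $0<l\le h$ is a leaf whose mass $s$ is interpreted as the *reading*

$$l+(h/e)(1-s).$$

A *factor* is a reading plus a rational constant $r>-l$. Factors are positive under every assignment.

LEMMA 1

(i) *Every number in $[l,h]$ is the reading of a mass in $[1-e,1]$.*

(ii) *Let $F_1,\dots,F_w$ be factors of distinct registers whose product is at least 1 under some assignment. Then the equation $F_1\cdots F_w=1$ is equivalent to a case of width $w$.*

*Proof* Part (i) is immediate. For (ii), a factor equals $\beta(1-as)$, where $\beta=l+r+h/e$ and $a=h/(e\beta)\in(0,1)$. The hypothesis gives $\beta_1\cdots\beta_w\ge1$. Take the inputs $a_1,\dots,a_w$ and the output $1-1/(\beta_1\cdots\beta_w)$. ■

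EXAMPLE 1 Let $e=1$, and let $x$ and $y$ be readings of registers with bounds $1/2$ and $2$. Then $xy=1$ is the case $((4/5,4/5),21/25)$, and $(x+1)y=1$ is the case $((4/7,4/5),31/35)$. Thus one leaf supplies both $x$ and $x+1$.

In all reductions that use registers, every estimate is 1.

## 3. MASS SYNTHESIS AND REFINEMENT ARE ∃ℝ-COMPLETE

Cases express products, so we first eliminate sums.

LEMMA 2 *There are an integer $B\ge2$ and a polynomial-time transformation of ETR-INV instances $\Phi$ into systems $\Psi$ of equations $xy=z$ and $y=x+1$ with the following properties. If $\Phi$ is satisfiable, then $\Psi$ has a solution in $[1/B,B]$. If $\Psi$ has a solution in positive reals, then $\Phi$ is satisfiable.*

*Proof* Add (2) for every variable, in the equivalent form $2x^2+2\bar x^2+4=5x+4\bar x$. Represent the constant 1 by a variable $o$ with $oo=o$. Use new variables to break all equations into single sums and products. Finally, replace each $x+y=z$ by $qx=y$, $q'=q+1$, and $q'x=z$, where $q$ and $q'$ are new.

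These steps preserve solvability in positive reals. In the intended solution, each variable is one of finitely many subtraction-free expressions in numbers from $[1/2,2]$. This gives $B$. ■

Let $P$ and $P'$ each be a product of factors of distinct registers. The *comparison* $(P,P')$ consists of a new register, with reading $V$, and the two equations

$$PV=1,\qquad P'V=1.$$

The bounds of the new register enclose all possible values of $1/P$ and $1/P'$. By Lemma 1, both equations are cases. They can be satisfied together exactly when $P=P'$, and the new mass then lies in $[1-e,1]$.

THEOREM 1 *MS is ∃ℝ-complete, and so is MR for every fixed $e>0$, even if all cases have width at most three.*

*Proof* ETR-INV will be transformed into both problems. Compute $\Psi$ by Lemma 2. Give each variable two registers with bounds $1/B$ and $B$, and call their readings $x$ and $x'$. Include the comparison $(x,x')$ for each variable, $(xy',z)$ for each equation $xy=z$, and $(x+1,y)$ for each equation $y=x+1$.

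If $\Phi$ is satisfiable, a solution of $\Psi$ in $[1/B,B]$ yields masses in $[1-e,1]$ that satisfy all cases. Conversely, if any masses satisfy all cases, their readings form a positive solution of $\Psi$. ■

Hence MS is in NP if and only if NP = ∃ℝ. The width cannot be lowered unless P = ∃ℝ.

THEOREM 2 *MS and MR are decidable in polynomial time if all cases have width at most two.*

*Proof* Each mass is confined to a closed rational subinterval of $[0,1]$. Check the cases of width zero directly. Set aside the cases with output 1. Each of them says that $s_i=1$ for at least one of the at most two leaves with input 1.

Every other case of width two reads $(1-as)(1-a's')=c$ with $c>0$. Its admissible solutions, if any, form the graph of a strictly decreasing fractional linear function on a closed rational interval. Regard these cases as edges between leaves.

In each connected component, choose a spanning tree and one mass $t$. The tree edges confine $t$ to a closed rational interval $I$, possibly empty. They express every mass of the component as a strictly monotone fractional linear function on $I$. The coefficients come from products of $2\times2$ matrices, so they and $I$ can be computed in polynomial time.

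The remaining edges and the remaining cases of width one give equations of degree at most two in $t$. The feasible values of $t$ therefore form either all of $I$ or a set of at most two numbers, each rational or quadratic. In the former situation a mass can equal 1 only at an endpoint of $I$, so it suffices to keep the endpoints.

Each component now has at most two candidate values. Reject if some component has none. Otherwise, the cases set aside form an instance of 2-satisfiability. ■

## 4. SATISFYING ANY FIXED PERCENTAGE OF CASES IS ∃ℝ-HARD

In the instances of Theorem 1, half of the cases can always be satisfied, one from each comparison. A different construction is needed for the main theorem. It uses four known results.

FACT 2 (Stade [3, Theorem 2]) *There is a constant $\gamma>0$ for which it is ∃ℝ-hard to distinguish satisfiable ETR-INV instances from those in which every assignment violates at least a fraction $\gamma$ of the constraints.*

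In a *projection game*, a referee draws a pair of questions from a finite distribution. Two players each answer one question without seeing the other. Given the questions and the first player's answer, exactly one answer of the second player wins. The *value* is the highest attainable probability of winning. In the *$K$-fold repetition*, $K$ independent pairs are asked at once and all must be won.

FACT 3 (Rao [6]) *There is an absolute constant $c>0$ such that, if a projection game with finite answer sets has value at most $1-\delta$, then its $K$-fold repetition has value at most $(1-\delta/2)^{c\delta K}$.*

The same bound holds for infinite answer sets, since any pair of strategies for the repeated game uses only finitely many answers.

FACT 4 (Furstenberg and Katznelson [7]) *Let $C\subset\mathbb Z^r$ be finite and $\kappa>0$. If $Q\subset\mathbb Z^r$ is a sufficiently large cube, then every subset of $Q$ with at least $\kappa|Q|$ elements contains $g+tC$ for some $g\in\mathbb Z^r$ and some positive integer $t$.*

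FACT 5 (Schwartz [8]) *A nonzero real polynomial of degree $j$ vanishes on at most a fraction $j/H$ of the points with coordinates in $\{1,\dots,H\}$.*

The next lemma provides a finite set of functions that is almost invariant under both multiplication and addition. It adapts the double Følner sets of Bergelson and Moreira [9] to positive functions.

LEMMA 3 *Let $X$ be a nonempty compact space and $0<\kappa<1$. Let $\mathcal M$ and $C$ be finite sets of continuous real functions on $X$, those in $\mathcal M$ being positive. There is a finite nonempty set $Y$ of positive continuous functions on $X$ such that*

(i) *$|pY\cap Y|\ge(1-\kappa)|Y|$ for every $p\in\mathcal M$;*

(ii) *every $G\subseteq Y$ with $|G|\ge2\kappa|Y|$ contains $y_0+tC$ for some function $y_0$ and some positive integer $t$.*

*Proof* A finitely generated torsion-free abelian group is isomorphic to some $\mathbb Z^r$. Given finitely many of its elements, each of them translates all but a fraction $\kappa$ of a sufficiently large cube into that cube. We choose cubes in three such groups.

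1. In the additive group generated by $C$, take $Q$ as in Fact 4.
2. In the multiplicative group generated by $\mathcal M$, take $W$ such that, for each $p\in\mathcal M$, we have $pw\in W$ for all but a fraction $\kappa$ of the $w\in W$.
3. In the additive group generated by the functions $g/w$ with $g\in Q$ and $w\in W$, take $Z$ such that, for each of them, $z+g/w\in Z$ for all but a fraction $\kappa$ of the $z\in Z$.

For a large constant $c$, the functions $w(c+z)$ with $w\in W$ and $z\in Z$ are positive. They are also distinct, because at a point where $w\ne w'$ the term $c(w-w')$ dominates the difference. Let $Y$ be the set of these functions. We have

$$p\cdot w(c+z)=(pw)(c+z),\qquad w(c+z)+g=w(c+z+g/w).$$

Hence multiplication by $p\in\mathcal M$ and addition of $g\in Q$ each map all but a fraction $\kappa$ of $Y$ into $Y$. Both maps are injective, so each image covers all but a fraction $\kappa$ of $Y$. This proves (i).

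For (ii), each $g\in Q$ has $y+g\in G$ for at least $\kappa|Y|$ of the $y\in Y$. By averaging, some $y$ has $y+g\in G$ for at least $\kappa|Q|$ of the $g\in Q$. Apply Fact 4 to these $g$. ■

PROBLEM NAME Gap Mass Refinement (GMR), with constants $0<\varepsilon<1$ and $e>0$.

PROBLEM INSTANCE A DS-tree with all estimates equal to 1; a set of cases.

QUESTION Distinguish the following two situations. In a *yes-instance*, some assignment within $e$ of the estimates satisfies every case. In a *no-instance*, no assignment in $[0,1]^n$ satisfies more than a fraction $\varepsilon$ of the cases.

THEOREM 3 *For all fixed $\varepsilon$ and $e$, GMR is ∃ℝ-hard under deterministic polynomial-time transformations. This holds even if every case has width three and all inputs and outputs come from a finite set that depends only on $\varepsilon$ and $e$.*

Every case will be an instance of the identity $f\cdot(1/y)\cdot(y/f)=1$. The last factor occurs in many cases, in two ways. Adding a multiple of $f$ to $y$ changes it by a constant, which will force linearity. Multiplying $y$ and $f$ by the same function leaves it unchanged, which will force multiplicativity.

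*Proof* The problem of Fact 2 will be transformed into GMR. Let $\Phi$ have $m$ constraints. Fix an integer $T\ge7/\varepsilon$, and put

$$\theta=1/T,\qquad H=64T^8.$$

**The game.** List the variables of each constraint in three slots, with repetition if necessary. The referee picks a constraint and one of its slots uniformly. The first player receives the constraint and answers with a solution of it in $[1/2,2]$. The second receives the variable in the slot and answers with a value in $[1/2,2]$. They win if they agree on that variable.

A strategy of the second player is an assignment for $\Phi$. So if $\Phi$ is a no-instance, the value is at most $1-\gamma/3$. By Fact 3, fix a constant $K$ for which the $K$-fold repetition then has value at most $\theta^5/4$. Write $v$ and $u$ for the questions to the first and second player in the repeated game.

We may assume that any $KT$ constraints of $\Phi$ have a common solution. This can be checked with a finite table. If it fails, output $T$ cases with inputs $(1/2,1/2,1/2)$ and distinct outputs, which form a no-instance.

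A *star* $\sigma=(u;v_1,\dots,v_T)$ is drawn by choosing $u$ as the referee does, and then choosing the *arms* $v_1,\dots,v_T$ independently from the distribution of $v$ given $u$. Only stars of positive probability are considered. Each has $\Pr(\sigma)\ge\prod_i\Pr(u,v_i)\ge(3m)^{-KT}$, so there are polynomially many.

Let $X_\sigma$ be the set of assignments, with values in $[1/2,2]$, to the variables of the arms and their companions that satisfy the constraints of the arms and the equations (2). It is compact and nonempty.

**The functions.** A question $v$ determines a list of $N=6K$ variables, namely those in its slots and their companions. Let $\mathcal P$ be the space of rational polynomials of degree at most two in $\xi_1,\dots,\xi_N$. Given a star and $F\in\mathcal P$, let $F^{(i)}$ be the function on $X_\sigma$ obtained by substituting the list of $v_i$.

Let $A$ be the set of affine polynomials whose $N+1$ coefficients all lie in $\{1,\dots,H\}$. The products $pq$ with $p,q\in A$ span $\mathcal P$. Put $D=\{1,\dots,T\}\times A\times A$, and for $\delta=(i,p,q)\in D$ put

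$$f_\delta=p^{(i)}q^{(i)}.$$

These functions take values between 1 and $H^2(2N+1)^2$.

For each $S\subseteq D$, consider the rational vectors $(c_\delta)_{\delta\in S}$ with $\sum c_\delta f_\delta=0$ on $X_\sigma$. Choose a basis of this space consisting of integer vectors, and call its members the *basic relations* of $S$. Let $C$ contain 0 and all partial sums of the expressions $\sum c_\delta f_\delta$, taken in a fixed order of $D$, for all basic relations of all $S$.

Let $Y_\sigma$ be given by Lemma 3, applied to $X_\sigma$, this $C$, the set $\mathcal M$ of all $p^{(i)}$ with $p\in A$ and $i\le T$, and $\kappa=\theta^2 2^{-|D|-1}$.

**The instance.** Put $R=(3m)^{KT}\max_\sigma|Y_\sigma|$, and make $\lceil R\Pr(\sigma)/|Y_\sigma|\rceil$ copies of each star $\sigma$. There are three kinds of registers.

1. For each $i\le T$, each question $v$, and all $p,q\in A$, there is a register with bounds 1 and $H^2(2N+1)^2$. Its reading is $\varphi_{i,v}(p,q)$. These registers are shared by all stars.
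2. For each copy of $\sigma$ and each $y\in Y_\sigma$, there is a register whose bounds enclose the range of $1/y$. We write its reading as $1/\pi(y)$.
3. Group the functions $y/f_\delta$, for $y\in Y_\sigma$ and $\delta\in D$, into classes of functions that differ by rational constants. For each copy of $\sigma$ and each class, there is a register whose bounds enclose the range of the least member $z_0$ of the class. For a member $z=z_0+r$, let $\ell(z)$ be the reading plus $r$.

Under every assignment of masses, members $z$ and $z+r$ of a class satisfy

$$\ell(z+r)=\ell(z)+r.\tag{3}$$

Within a star, abbreviate $\varphi_{i,v_i}(p,q)$ as $\varphi(\delta)$, where $\delta=(i,p,q)$. For each copy of $\sigma$, each $y\in Y_\sigma$, and each $\delta\in D$, include the case $(y,\delta)$ that says $\varphi(\delta)\cdot(1/\pi(y))\cdot\ell(y/f_\delta)=1$, that is,

$$\pi(y)=\varphi(\delta)\,\ell(y/f_\delta).\tag{4}$$

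Evaluating $f_\delta$, $1/y$, and $z_0$ at a point of $X_\sigma$ gives readings that satisfy (4), so Lemma 1 shows that it is a case of width three. The cases are distinct, since each is identified by its registers of the first two kinds.

Up to renaming of variables there are finitely many stars. We choose $Y_\sigma$ and the bounds once for each type, and the algorithm holds the resulting patterns of cases in a finite table. It therefore runs in polynomial time and uses finitely many inputs and outputs.

Since $R\Pr(\sigma)/|Y_\sigma|\ge1$, the number of cases belonging to $\sigma$ lies between $R|D|\Pr(\sigma)$ and twice that number. Consequently, a set of stars of probability at most $\theta$ holds at most a fraction $2\theta$ of all cases.

**Yes-instances.** Suppose that $\Phi$ has a solution. Together with companions, it gives a point of every $X_\sigma$. Set $\varphi_{i,v}(p,q)$ to the value of $pq$ on the list of $v$, and set the other readings to the values of $1/y$ and $z_0$. All cases are satisfied, and by Lemma 1 all masses lie in $[1-e,1]$.

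**No-instances.** Suppose that $\Phi$ is a no-instance, and fix any assignment of masses. We establish four claims. Throughout, "linear" means linear over $\mathbb Q$.

In a given copy of a star, let $S_y$ be the set of $\delta$ for which the case $(y,\delta)$ is satisfied. Call $y$ *regular* if there is a linear map $L_y$, from the rational span of all the $f_\delta$ to $\mathbb R$, with $L_y(f_\delta)=\varphi(\delta)$ for all $\delta\in S_y$. Fix such a map for each regular $y$.

*Claim 1. In each copy, at most a fraction $\theta$ of the $y\in Y_\sigma$ are irregular.*

Otherwise there is a set $G$ of at least $\theta2^{-|D|}|Y_\sigma|\ge2\kappa|Y_\sigma|$ irregular functions that share one set $S_y=S$. Irregularity means that some basic relation of $S$ has $\sum c_\delta\varphi(\delta)\ne0$.

By Lemma 3(ii), $G$ contains a set $y_0+tC$. The partial sums of the relation thus give a closed walk in $G$ whose steps are the functions $tc_\delta f_\delta$, one for each $\delta\in S$. Consider the step from $y$ to $y'=y+tc_\delta f_\delta$. Both $(y,\delta)$ and $(y',\delta)$ are satisfied, and $y'/f_\delta=y/f_\delta+tc_\delta$. By (3) and (4),

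$$\pi(y')-\pi(y)=tc_\delta\varphi(\delta).$$

Summing around the walk gives $t\sum c_\delta\varphi(\delta)=0$, a contradiction.

Call a linear map $L:\mathcal P\to\mathbb R$ *popular* for $(i,v)$ if $L(pq)=\varphi_{i,v}(p,q)$ for at least a fraction $\theta$ of the pairs $(p,q)\in A^2$.

*Claim 2. Fewer than $2T$ maps are popular for $(i,v)$.*

The number $L(pq)$ is a quadratic polynomial in the coefficients of $p$ and $q$, and this polynomial determines $L$. By Fact 5, distinct maps agree on at most a fraction $2/H$ of the pairs. By inclusion and exclusion, $2T$ popular maps would together agree with $\varphi_{i,v}$ on a fraction at least $2T\theta-4T^2/H>1$ of the pairs, which is impossible.

Put $\xi_0=1$. The *rank* of $L$ is the rank of the real symmetric matrix $(L(\xi_j\xi_{j'}))_{0\le j,j'\le N}$.

*Claim 3. Fix a copy of a star, an arm $i$, and a map $L$ of rank at least two. Let $\beta$ be the fraction of triples $(y,p,q)\in Y_\sigma\times A^2$ for which the case $(y,(i,p,q))$ is satisfied and $L(pq)=\varphi_{i,v_i}(p,q)$. Then $\beta\le\theta^2$.*

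We may assume $\beta>\kappa$. For $y\in Y_\sigma$, let $E_y$ be the set of pairs $(p,q)$ such that $(p^{(i)}y,p,q)$ is one of the triples counted by $\beta$. By Lemma 3(i), the average density of $E_y$ in $A^2$ is at least $\beta-\kappa$. Choose a $y$ that attains at least the average. For $(p,q)\in E_y$, equation (4) gives

$$L(pq)=\frac{\pi(p^{(i)}y)}{\ell(y/q^{(i)})}.$$

The numerator depends only on $p$, and the denominator only on $q$. Hence

$$L(pq)L(p'q')-L(pq')L(p'q)=0\tag{5}$$

whenever $(p,q)$, $(p,q')$, $(p',q)$, and $(p',q')$ all belong to $E_y$. By two applications of the Cauchy–Schwarz inequality, this happens for at least a fraction $(\beta-\kappa)^4$ of the quadruples in $A^4$.

The left side of (5) is a polynomial of degree four in the coefficients. It is nonzero, since the matrix of $L$ has a nonzero $2\times2$ minor. Fact 5 gives $(\beta-\kappa)^4\le4/H=(\theta^2/2)^4$. Therefore $\beta\le\kappa+\theta^2/2\le\theta^2$.

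Call $\lambda\in\mathbb R^N$ a *legal answer* to $v$ if it gives equal values to repeated variables in the list of $v$, and the values in the slots solve the constraints of $v$ in $[1/2,2]$. Let $\Lambda_{i,v}$ be the set of legal answers $\lambda$ for which some map $F\mapsto cF(\lambda)$ with $c\ne0$ is popular for $(i,v)$. Such a map determines $\lambda$, so $|\Lambda_{i,v}|<2T$ by Claim 2. These sets do not depend on any star.

For regular $y$, define $L_{y,i}:\mathcal P\to\mathbb R$ by $L_{y,i}(F)=L_y(F^{(i)})$. This is well defined because the products $pq$ span $\mathcal P$.

*Claim 4. If $L_{y,i}$ is popular for $(i,v_i)$ and has rank at most one, then some member of $\Lambda_{i,v_i}$ gives every variable $x$ of $v_i$ the value $L_y(x)/L_y(1)$.*

Here $x$ and 1 are viewed as functions on $X_\sigma$. A popular map is nonzero, because readings are positive. The matrix of $L_{y,i}$ therefore has entries $c\lambda_j\lambda_{j'}$, with $c\ne0$ and $(\lambda_0,\dots,\lambda_N)$ a nonzero real vector. Moreover, $L_{y,i}(F)=0$ whenever $F^{(i)}$ vanishes on $X_\sigma$. Applying this to (2), for a variable in position $j$ and its companion in position $j'$, gives

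$$(\lambda_j-\lambda_0/2)(2\lambda_0-\lambda_j)=(\lambda_{j'}-\lambda_0)^2.$$

If $\lambda_0$ were 0, these equations would force all coordinates to be 0. So we may rescale to $\lambda_0=1$, and then $L_{y,i}(F)=cF(\lambda)$ with $\lambda=(\lambda_1,\dots,\lambda_N)$.

The constraints of $v_i$, the equalities between repeated variables, and the equations (2) all hold on $X_\sigma$ and have degree at most two. They therefore hold at $\lambda$, so $\lambda$ is legal. Finally, $c=L_y(1)$ and $c\lambda_j=L_y(\xi_j^{(i)})$. This proves the claim.

**Counting the satisfied cases.** Call a star *coherent* if, for some $i\ne j$, a member of $\Lambda_{i,v_i}$ and a member of $\Lambda_{j,v_j}$ agree on the variables of $u$.

Fix $i\ne j$ and indices $t,t'\le2T$, and consider the following strategies. The first player answers $v$ with the $t$th member of $\Lambda_{i,v}$. The second draws a question $v'$ conditionally on $u$ and answers according to the $t'$th member of $\Lambda_{j,v'}$. A player whose member does not exist answers arbitrarily. Private randomness does not raise the value of a game. So the probability that these two members of a random star exist and agree on $u$ is at most $\theta^5/4$. Summing over $i,j,t,t'$, coherent stars have probability at most $4T^4\theta^5/4=\theta$. They hold at most a fraction $2\theta$ of the cases.

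Now take a copy of a star that is not coherent. Its satisfied cases $(y,(i,p,q))$ fall into four groups. In the last three, $y$ is regular, and hence $L_{y,i}(pq)=\varphi_{i,v_i}(p,q)$.

1. The function $y$ is irregular. By Claim 1, these cases are at most a fraction $\theta$ of the copy.
2. The map $L_{y,i}$ is not popular. By the definition of popularity, these are at most a fraction $\theta$.
3. The map $L_{y,i}$ is popular and has rank at least two. By Claims 2 and 3, these are at most a fraction $2T\theta^2=2\theta$.
4. The map $L_{y,i}$ is popular and has rank at most one. For a given $y$, this occurs for at most one arm, since Claim 4 applied to two arms would make the star coherent. These are at most a fraction $1/T=\theta$.

In total, at most a fraction $2\theta+5\theta\le\varepsilon$ of all cases is satisfied. ■

Taking $\varepsilon<k/100$ gives the following.

COROLLARY 1 *For all fixed $0<k\le100$ and $e>0$, NMR is ∃ℝ-complete, even for distinct cases of width three whose numbers come from a fixed finite set.*

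## 5. APPROXIMATIONS WITH CASES OF UNBOUNDED WIDTH

If an instance with $M$ cases is satisfiable, any single case is easily met by raising the masses from 0 toward 1, one after another. When the width is unrestricted, little more can be achieved.

THEOREM 4 *Fix $0<\varepsilon<1$ and $e>0$. There is a randomized polynomial-time algorithm that, given an ETR-INV instance $\Phi$, chooses $M\ge3$ and produces a DS-tree and $M$ cases with the following properties.*

(i) *If $\Phi$ is satisfiable, then some masses in $[1-e,1]$ satisfy all the cases.*

(ii) *If $\Phi$ is not satisfiable, then with probability at least $1-1/M$ the cases are distinct and no assignment satisfies more than $M^\varepsilon$ of them.*

*Proof* Let $n$ be the number of variables plus equations in the system $\Psi$ of Lemma 2. By padding, assume that $n$ is large. Put $M=n^{\lceil3/\varepsilon\rceil}$ and $J=2\lceil\log_2M\rceil+2$. We first build a *block* in which any error must appear at many different scales.

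For each variable $x$ and each $0\le j\le2J$, the block has two registers, with readings $x_j$ and $x'_j$, both intended to hold $x^{2^j}$. Their bounds are $l=B^{-4^J}$ and $h=1/l$, which have $O(M^4)$ bits. For $0\le t\le2J$, put

$$R_t=4^t(l+h/e+1),\qquad r_t=2^{-t-1}l.$$

For every such $t$, the block contains these comparisons:

1. $(x_j+R_t,\ x'_j+R_t)$ for all $x$ and $j$, and $(x_0+1+R_t,\ y_0+R_t)$ for each equation $y=x+1$;
2. $\big((x_{j+1}-r_t^2)\,x_jx'_j,\ (x_j-r_t)(x'_j+r_t)\,x_{j+1}\big)$ for all $x$ and all $j<2J$;
3. $(x_ty'_t,\ z_t)$ for each equation $xy=z$.

Let $\Pi=O(nJ^2)$ be the number of comparisons. Take $J^2\Pi$ disjoint blocks. To draw a case, choose in every block a comparison and one of its two equations, uniformly and independently, and multiply the chosen equations together. By Lemma 1, the product is a case. The algorithm draws $M$ independent cases.

If $\Phi$ is satisfiable, the intended readings satisfy every comparison, and hence every product. This proves (i).

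Suppose now that $\Phi$ is not satisfiable, and fix an assignment. The *discrepancy* of a comparison $(P,P')$ is $|\ln(P/P')|$. Call positive numbers *separated* if any two differ by a factor of at least 2. We claim that every block has $2J+1$ comparisons with separated discrepancies. There are three possibilities.

1. One of the equalities $x_j=x'_j$ or $y_0=x_0+1$ fails, by an amount $\eta>0$. By the mean value theorem, the corresponding discrepancies lie in the intervals $[\eta/(2R_t),\eta/R_t]$, so they are separated.
2. Those equalities all hold, but some $x_{j+1}\ne x_j^2$. The corresponding discrepancies are
$$\big|\ln(1-r_t^2/x_{j+1})-\ln(1-r_t^2/x_j^2)\big|.$$
Both arguments lie in $[1/2,1]$. With $\eta=|1/x_{j+1}-1/x_j^2|$, the discrepancies lie in the intervals $[r_t^2\eta,2r_t^2\eta]$, so they are separated.
3. All the preceding equalities hold. Since $\Psi$ has no positive solution, some equation $xy=z$ has $x_0y_0\ne z_0$. Its discrepancies are $2^t|\ln(x_0y_0/z_0)|$, which are separated.

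Next we bound the probability that a random case is satisfied. Reveal the chosen comparisons block by block. Mark a block if its discrepancy is positive and separated from those of the blocks already marked.

Each marked block excludes at most two of the $2J+1$ comparisons just found. So while fewer than $J$ blocks are marked, the next one is marked with probability at least $1/\Pi$. Dividing the blocks into $J$ groups of $J\Pi$ shows that fewer than $J$ are marked with probability at most $J\exp(-J)$.

Suppose that $J$ marked blocks exist, and fix the choice of equation in all other blocks. Switching equations in a block changes the logarithm of the product by plus or minus its discrepancy. The largest of several separated numbers exceeds the sum of the rest, so the $2^J$ remaining choices give distinct products. At most one of these equals 1. Thus a fixed assignment satisfies a random case with probability at most

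$$J\exp(-J)+2^{-J}\le3\cdot2^{-J}\le M^{-2}.\tag{6}$$

It remains to treat all assignments at once. The blocks contain $E=2J^2\Pi^2$ equations. Represent a case by the vector in $\{0,1\}^E$ that marks its chosen equations. Represent an assignment by the vector of logarithms of the left sides of all $E$ equations. A case is satisfied exactly when these two vectors are orthogonal.

If an assignment satisfies $3E$ of the drawn cases, then the vectors of some $E$ of them span a space that contains the other $2E$ and is orthogonal to the vector of an assignment. Fix the two sets of indices, and condition on the first $E$ cases. If their span is orthogonal to the vector of some assignment, then by (6) each further case lies in it with probability at most $M^{-2}$. Summing over the index sets, the probability that some assignment satisfies $3E$ cases is at most $M^{3E}M^{-4E}=M^{-E}$.

Two drawn cases coincide only if they use the same comparison in every block. This has probability at most $2^{-J^2}\le M^{-4}$ for each pair. The total probability of failure is therefore at most $M^{-E}+M^{-2}\le1/M$. Finally, $3E=O(n^2\log^6n)$, which is at most $M^\varepsilon$ for large $n$. ■

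If NP-hardness of synthesis is enough, randomness can be avoided by the interpolation argument of Håstad et al. [10].

THEOREM 5 *For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish MS instances in which all $M$ cases can be satisfied from those in which at most $M^\varepsilon$ can.*

*Proof* As in [1], we transform one-in-three satisfiability without negations (Garey and Johnson [11, p. 259]). Let the formula have $m$ clauses, and use one leaf for each variable that occurs in it. Put $M=(6m)^{\lceil1/\varepsilon\rceil}$ and $q_j(t)=((t+j)/(M+m))^2$. Let $Q_i$ be the product of the $q_j$ over the clauses $j$ that contain variable $i$.

For $t=1,\dots,M$, include the case with inputs $1-Q_i(t)$ and output $1-\prod_jq_j(t)$. The outputs are distinct, and the case says

$$\prod_i\big(1-s_i+s_iQ_i(t)\big)=\prod_jq_j(t).$$

A model with exactly one true variable per clause, read as masses 0 and 1, satisfies all cases.

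Conversely, both sides have degree at most $6m$ in $t$. If more than $6m$ cases are satisfied, the two sides are the same polynomial, and all its roots are real. A factor with $0<s_i<1$ would be nonconstant and positive on the real line, so every $s_i$ is 0 or 1. Comparing the multiplicities of the root $-j$ shows that clause $j$ has exactly one variable with $s_i=1$. ■

## 6. RELATED WORK

The problems studied here are those of Valtorta and Loveland [1], and Theorem 3 strengthens their Theorems 1, 2, and 6 on the same tree. An earlier conference paper (Valtorta [12]) announces NP-completeness of synthesis, but [1] leaves membership open for masses of unrestricted precision. Kwisthout and van der Gaag [13] prove hardness of parameter tuning in Bayesian networks. Training neural networks is ∃ℝ-complete (Abrahamsen et al. [14]), as are broad families of continuous constraint problems that include addition (Miltzow and Schmiermann [15]).

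The closest work on approximation is Stade's theorem [3], which we use and whose proof also combines an additive code with a multiplicative one. It was preceded by a PCP theorem in the Blum–Shub–Smale model (Baartse and Meer [16]). Repeating Stade's test lowers its error, but the result is a conjunction of many equations and not a case. ETR-INV itself has a polynomial-time approximation within a factor of 8 [3], so the analogue of Theorem 3 fails for it unless P = ∃ℝ. For linear equations in three variables, Guruswami and Raghavendra [17] proved NP-hardness with arbitrarily small soundness over the reals. Their yes-instances are only almost satisfiable, as is unavoidable for linear systems unless P = NP.

Several ideas in Section 4 are borrowed. Combining a repeated game with a three-query test is Håstad's plan [18]. Storing related quantities in one place, as in (3), is a form of the folding of Bellare et al. [19]. Encoding a solution by the values of quadratic polynomials and testing for rank one goes back to Arora et al. [20]. Stars in which only two arms need agree follow Feige's multi-prover systems [21]. What we add is the test (4), in which one equation enforces both linearity and rank one, together with its analysis over an infinite alphabet.

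Gaps of order $M^{1-\varepsilon}$ at the level of NP are known for quadratic equations over the reals [10] and, under randomized reductions, for linear equations over the rationals (Feige and Reichman [22]). Such arguments form linear combinations of equations. A case can use each mass only once, and the comparisons at many scales in Theorem 4 take the place of the coefficients.

## 7. CONCLUSION

Synthesis and refinement of masses are ∃ℝ-complete in a tree where the computation of belief is trivial. The problem does not become easier if one asks only for a fixed positive percentage of the cases, even when each case mentions three pieces of evidence. Formula (1) is also the probability of a noisy-OR node whose independent parents have prior probabilities $a_i$. The results therefore apply to fitting the link probabilities of such a Bayesian network, when the cases specify those priors.

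The results have limits. They concern exact agreement with each counted case, and they do not address numerical tolerance on the outputs or the likelihood problems of [1]. The constants in Theorem 3 are enormous, partly because of Fact 4. The reduction of Theorem 4 is randomized and uses long numbers. We do not know whether it can be made deterministic, or whether a polynomial gap holds at width three.
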